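# Learning to Optimize Contextually Constrained Problems Is Equivalent to Learning to Classify Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** When constraints are hidden and vary with a context, a decision generator can be trained by alternating between a feasibility classifier, an optimizer, and an oracle that accepts or rejects each output. For convex feasible sets in $\mathbb R^n$ with condition number $\kappa$, we determine when such a loop can succeed and how many labels it needs. We give a polynomial-time method that turns any classifier into a randomized generator. Its probability of missing $\epsilon$-optimality is at most $52\min\{n,\kappa/\epsilon\}$ times the probability that a single label exposes a classification mistake. With one label per adversarial context, the expected number of decisions that are not $\epsilon$-optimal, over an infinite horizon, is therefore at most this factor times a Littlestone dimension at margin $\epsilon/\mathrm{poly}(n)$. Conversely, any method that learns to optimize all linear objectives yields a classifier, at a loss of $O(\log n)$ in mistakes and $\mathrm{poly}(n)$ in margin. Both mistake factors are optimal. We also treat noisy oracles and out-of-sample contexts.

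## 1. Introduction

Decisions are increasingly produced by models that have never been shown the constraints they must respect. We study such problems when (i) the feasible set depends on a context through an unknown relationship; (ii) each arriving context receives one decision; and (iii) the only feedback is whether that decision was accepted. The two applications of Babier et al. (2018) show how little this feedback says.

**Portfolio Optimization.** An investor takes or declines a recommendation. A refusal does not reveal which limit was exceeded, and an acceptance does not reveal whether a higher return was available.

**Personalized Treatment.** An oncologist approves or returns a plan. Approval gives no sign of whether a plan with a lower dose to healthy tissue would also have passed.

Babier et al. (2018) proposed IPMAN, a loop that fits a feasibility classifier, trains a generator against it, and sends the generated decisions to an oracle for labels. They bound the optimality gap in terms of a Hausdorff distance $\delta$ between the classifier's support and the feasible set. They also show that each iteration shrinks the set of classifiers that fit the data. This leaves open whether any such loop converges, and at what cost. The difficulty is that a conservative classifier produces feasible but suboptimal decisions, which the oracle keeps accepting.

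We answer this question for convex feasible sets. Let $\mathcal H$ be any class of maps from contexts to feasible sets. Let $M_\epsilon(\mathcal H)$ be the least achievable expected number of decisions that are not $\epsilon$-optimal. Let $L_\gamma(\mathcal H)$ be the least achievable number of classification mistakes at margin $\gamma$. We prove

$$\frac{L_{4P\epsilon}(\mathcal H)}{C\log n}\;\le\; M_\epsilon(\mathcal H)\;\le\;52\min\{n,\kappa/\epsilon\}\;L_{\epsilon/P}(\mathcal H),\tag{1}$$

where $C$ is an absolute constant and $P$ is polynomially bounded in $n$ alone. The upper bound holds for $\epsilon\le1/2$ and the lower bound for $\epsilon\le 1/(4P)$. The result has three components:

- A *generator* that accepts any classifier, convex or not. Its outputs serve both as near-optimal decisions and as tests of the classifier.
- An *active learning loop* that uses one label per context and has a finite expected number of poor decisions. The factor $\min\{n,\kappa/\epsilon\}$ is optimal, and it does not grow with $n$ at fixed accuracy and conditioning.
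- A *converse* for every class. Optimization is learnable at all accuracies exactly when feasibility is learnable at all margins.

Section 2 defines the problem and Section 3 constructs the generator. Section 4 analyzes the loop, Section 5 gives the converse and sharpness, and Section 6 treats out-of-sample contexts. Section 7 works out two examples and Section 8 concludes. Proofs are in the Electronic Companion.

### 1.1. Relationship to Prior Work

**Optimization with Membership Oracles.** Grötschel et al. (1988) proved that membership and optimization are polynomially equivalent for a single convex body with a known inner ball. Inequality (1) is a counterpart for learning across contexts. Optimizing over one body takes $\tilde O(n^2)$ membership queries (Lee et al. 2018), which is nearly optimal (Vempala 2026). One could test a classifier by running such an algorithm on it and checking a random query. This would lose a factor of about $n^2$, and it would keep submitting decisions far from optimal.

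**Contextual Search.** With a scalar decision, our problem is contextual search (Lobel et al. 2018, Cosson et al. 2026). Liu et al. (2021) handle general classes by guessing slightly above or below a median prediction, and our probes extend that device. In one dimension the boundary to be tested is a single point. In $n$ dimensions, an improvement can hide in any direction.

**Exploration of Convex Functions.** The closest geometric result is due to Bubeck and Eldan (2016). Given a convex function, they build a distribution that exposes any convex alternative whose minimum is lower by $\epsilon$, with probability $\Omega(1/(n^3\log(1+n/\epsilon)))$. Lattimore (2020) refines this approach for bandit regret. The idea of testing $O(n)$ regions with nearly constant gradient comes from Bubeck and Eldan. We obtain the optimal detection probability in polynomial time, for a reference that need not be convex, and using only near-optimal points. Their margins have a better exponent in $n$ than ours.

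**Learning Unknown Constraints.** Hashimoto et al. (2018) and Messana et al. (2024) alternate classification and optimization on a single instance. Sridharan and Yoo (2024) allow contexts and enforce safety in every round. Their regret is measured against a fixed action and involves the eluder dimension. Bounding decision error by estimation error is the organizing principle of Foster et al. (2021), and testing a majority classifier on a small certificate appears in Hegedűs (1995).

**Tools.** We use the simplex rounding of Lenstra (1983) and a local search for cuts in the spirit of Nemirovski and Yudin (1983). Lemma EC.4 is an algorithmic quantitative Steinitz theorem (cf. Ivanov and Naszódi 2024). The converse uses the splitting argument of Auer and Long (1999). The noise analysis adapts multiplicative weights (cf. Ben-David et al. 2009).

## 2. Problem Definition

Let $n\ge2$, let $\|\cdot\|$ be the Euclidean norm, and let $\mathbb B$ be its closed unit ball. For a context $u\in\mathcal U$ and a unit cost vector $c$, consider

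$$\mathbf{OP}(u,c):\quad \min_x\{c^\top x \mid x\in\mathcal X(u)\}.$$

The map $\mathcal X$ is an unknown member of a known class $\mathcal H$. We assume nothing about its dependence on $u$.

**Assumption 1 (Convexity and a baseline decision).** Each $\mathcal X(u)$ is compact and convex, and $\mathbb B\subseteq\mathcal X(u)\subseteq\kappa\mathbb B$ for a known $\kappa$.

We call such sets *admissible*. The origin represents a known, safely feasible decision. We call $\ell(x)=-c^\top x$ the *gain* over this baseline, and write $v=\max_{\mathcal X(u)}\ell$. Throughout, $0<\epsilon\le1/2$ and

$$\omega=\min\{n,\kappa/\epsilon\}.$$

**Definition 1.** A decision $x$ is *$\epsilon$-optimal* if $x\in(1+\epsilon)\mathcal X(u)$ and $\ell(x)\ge(1-\epsilon)v$.

Such a decision is within $\epsilon\kappa$ of the feasible set, and its cost is within $\epsilon\kappa$ of the optimum. This is a scale-free form of the $(\delta,\epsilon)$-optimality of Babier et al. (2018). Section 6 gives exact feasibility.

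An adversary fixes $\mathcal X\in\mathcal H$. In rounds $t=1,2,\dots$, it chooses $(u_t,c_t)$ using the past. The learner outputs $x_t$ and observes only whether $x_t\in\mathcal X(u_t)$. We define $M_\epsilon(\mathcal H)$ as the infimum, over randomized learners, of the worst-case expected number of rounds in which $x_t$ is not $\epsilon$-optimal.

**Definition 2.** A *classifier* is any function $B(x,u)\in\{0,1\}$. For a fixed context and $\gamma>0$, the *probe* of a point $y$ is

$$\pi(y)=\begin{cases}y/(1+\gamma)&\text{if }B(y,u)=1,\\ (1+\gamma)y&\text{if }B(y,u)=0.\end{cases}$$

The point $y$ is a *$\gamma$-mistake* if the true label of $\pi(y)$ differs from $B(y,u)$.

We assume that classifiers accept $\mathbb B$ and reject the complement of $\kappa\mathbb B$. Enforcing this creates no mistakes.

**Definition 3.** Consider complete binary trees whose internal nodes are pairs $(x,u)$. A tree is *shattered* if every root-to-leaf path has some $\mathcal X\in\mathcal H$ with $(1+\gamma)x\in\mathcal X(u)$ at its right turns and $x\notin(1+\gamma)\mathcal X(u)$ at its left turns. The supremum of the depths of shattered trees is $L_\gamma(\mathcal H)$.

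A *classification learner* repeatedly publishes a classifier and is told one of its $\gamma$-mistakes. The least number of mistakes that a deterministic learner can guarantee is $L_\gamma(\mathcal H)$ (Littlestone 1988; see Alon et al. 2021 for partial concepts). Indeed, an adversary can walk down a shattered tree, and a learner can always predict the side whose surviving subclass has the larger dimension.

## 3. Interior Point Methods with an Untrusted Classifier

Fix a context and omit it from the notation. We want a distribution over points with two properties. If the classifier is right on it, the probes are near-optimal. If the probes are not near-optimal, one label has a good chance of exposing a mistake.

**Definition 4.** A point $y$ is *sound* if it is not a $\gamma$-mistake and every point of the segment $[y,\pi(y)]$ is $\epsilon$-optimal.

**Theorem 1.** *There is $P=P(n)=O(n^{27})$ such that the following holds with $\gamma=\epsilon/P$. Given any classifier $B$ and cost $c$, Algorithm 1 deterministically computes a distribution $Q$ on $O(n^5)$ points, with $Q\{B=1\}\ge1/2$, such that every admissible $\mathcal X$ satisfies*

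$$Q\{y\text{ is not sound}\}\;\le\;52\,\omega\;Q\{y\text{ is a }\gamma\text{-mistake}\}.\tag{2}$$

*The algorithm never calls the oracle. It uses $\mathrm{poly}(n,\log(\kappa/\epsilon))$ evaluations of $B$, real arithmetic operations, and linear programs of that size.*

The algorithm raises a floor $h$ on the gain. It keeps a simplex $\mathcal S$ above the floor, which plays the role of the Dikin ellipsoid. *Local coordinates* are affine coordinates in which $\mathcal S$ is a regular simplex with inradius $1$ centered at zero. The parameters are

$$D=4n^{3/2},\quad W=3000nD^3,\quad \theta=\frac1{8DW},\quad \sigma=\frac{\theta}{130nD},\quad P=\frac{96nDW}{\sigma^2}.$$

> **Algorithm 1 (Testable interior point method).** Let $e_1=-c,e_2,\dots,e_n$ be an orthonormal basis. Evaluate $B$ at all $\pm e_i$. Set $h=0$ and $\mathcal S=\operatorname{conv}\{0,e_1,\dots,e_n\}$. At all times, $\mathcal A$ is the set of points evaluated and accepted so far.
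>
> *Convexity check, after every evaluation.* If a point $x$ rejected so far has $(1+\gamma)^{2n}x\in\operatorname{conv}\mathcal A$, stop and return the distribution of Lemma EC.1.
>
> Repeat the following *pass*.
>
> 1. Let $\bar x$ maximize $\ell$ over $\mathcal A$. Set $\bar h=\ell(\bar x)$, $\Delta=\bar h-h$, and $s=\Delta/(2\bar h)$. If $\bar x$ or some $(1-s)\bar x\pm se_i$ has local norm at least $D$, swap it into $\mathcal S$ (Lemma EC.2) and start a new pass.
> 2. Compute at most $2n$ cuts that enclose the region above the floor (Lemma EC.4). If this instead yields an accepted point with gain at least $h$ and local norm $D$, swap it in and start a new pass.
> 3. If $W\Delta\le\epsilon\bar h/2$, return a mixture of the tests of these cuts (Section EC.1). Otherwise, *raise the floor*: set $h\leftarrow h+\Delta/2$ and $\mathcal S\leftarrow(\mathcal S+\bar x)/2$.

The key step is that a cut can be tested with one label, although its normal has $n$ coordinates. The test consists of a rejected point and a cloud of accepted points just behind it. Any convex set that omits the first and contains most of the cloud is separated by a hyperplane with nearly the predicted normal. A local search finds such a configuration even when $B$ is not convex.

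## 4. Active Learning with One Label per Context

### 4.1. The Learning Loop

> **Algorithm 2.** In round $t$, take the classification learner's current classifier $B_t$. Compute $Q_t$ for $(u_t,c_t)$ by Algorithm 1, draw $y_t\sim Q_t$, and output $x_t=\pi(y_t)$. If the label differs from $B_t(y_t,u_t)$, report $(y_t,u_t)$ to the learner as a mistake.

**Theorem 2.** *If the classification learner makes at most $L$ mistakes at margin $\epsilon/P$, then Algorithm 2 outputs at most $52\omega L$ decisions that are not $\epsilon$-optimal, in expectation. Hence $M_\epsilon(\mathcal H)\le52\,\omega\,L_{\epsilon/P}(\mathcal H)$.*

The bound does not depend on the horizon. The classifier may remain wrong far from the optimum, so the Hausdorff error $\delta$ need never become small.

### 4.2. Noisy Oracles

Babier et al. (2018) test noisy oracles numerically and leave their formal treatment for future work. Suppose that each label is flipped with probability at most $\eta<1/2$, conditionally on everything that precedes it.

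**Theorem 3.** *Let $\mathcal B$ be a finite family of classifiers such that, for each $\mathcal X\in\mathcal H$, some member has no mistake at margin $\epsilon/(4P)$. Given $\eta$, a learner can ensure that the expected number of decisions that are not $\epsilon$-optimal is at most $208\,\omega\ln|\mathcal B|/(1-2\eta)^2$.*

## 5. The Equivalence of Optimization and Classification

Training a classifier might seem to demand more than generating decisions does. The next result shows that it does not, when costs may vary.

**Theorem 4.** *For every class $\mathcal H$ and $\epsilon\le1/(4P)$, we have $L_{4P\epsilon}(\mathcal H)\le C\log n\cdot M_\epsilon(\mathcal H)$.*

Theorems 2 and 4 give (1). Neither multiplicative factor can be improved.

**Proposition 1.** *Let $L\ge1$ be an integer.*

1. *For all $n\ge2$, $\kappa\ge4$, and $\epsilon\le1/10$, some class has $L_\gamma\le L$ for all $\gamma$ and $M_\epsilon\ge\omega L/60$, even with a fixed cost vector.*
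2. *For all $n\ge2$, some class has $M_\epsilon\le L$ for all $\epsilon$ and $L_\gamma\ge L\lfloor\log_2n\rfloor$ for all $\gamma\le1/(3n)$.*

## 6. Generalization to Out-of-Sample Instances

Now let the pairs $(u,c)$ be i.i.d., and assume the usual measurability. A classifier $B$ defines a generator $F_B$ that needs no oracle: draw $y\sim Q$ conditioned on $B(y,u)=1$, and output $\pi(y)$. The *risk* of a generator is the probability, on a new instance, that its output is infeasible or has gain below $(1-\epsilon)v$.

**Theorem 5.** *In the setting of Theorem 2, run Algorithm 2 for $T$ rounds and choose $t\in\{1,\dots,T\}$ uniformly. The expected risk of $F_{B_t}$ is at most $104\,\omega L/T$.*

*Conversely, let $\kappa\ge4$, $\epsilon\le1/10$, and $T\ge\omega L$. There are a context distribution and a class with $L_\gamma\le L$ for all $\gamma$ on which every method using $T$ labels has worst-case expected risk at least $\omega L/(1350T)$. This holds even if the method chooses which contexts to query.*

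## 7. Case Studies

We apply the theory to two model classes, with $\gamma=\epsilon/P$.

### 7.1. Linear Programs with Fully Unknown Constraints

Let $\mathcal X(u)=\{x\in\kappa\mathbb B\mid a_j^\top x\le b_j+d_j^\top u,\ j=1,\dots,m\}$, where $u\in\mathbb R^p$ and $\|u\|\le1$. All coefficients are unknown. They satisfy $\|a_j\|\le1$ and $|b_j|,\|d_j\|\le\kappa$, and all right-hand sides are at least $1$.

Moving each of $a_j,b_j,d_j$ by at most $\zeta$ within this parameter set changes $a_j^\top x/(b_j+d_j^\top u)$ by at most $3\kappa\zeta$ on $\kappa\mathbb B$. A net with $\zeta=\gamma/(30\kappa)$ therefore meets the hypothesis of Theorem 3. The expected number of decisions that are not $\epsilon$-optimal is

$$O\!\left(\frac{\omega\,m(n+p)\log(n\kappa/\epsilon)}{(1-2\eta)^2}\right),$$

although the learner is never told which constraint failed. Maintaining this net takes exponential time.

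### 7.2. An Unknown Risk Constraint

Let $\mathcal X(u)=\{x\in\kappa\mathbb B\mid g(x,u)\le0\}$, where $g=w^\top\phi(x,u)$ is convex in $x$ and $w\in\mathbb R^d$ is unknown. Assume $\|w\|,\|\phi\|\le1$ and $g(0,u)\le-\alpha<0$. After scaling, this covers a constraint $x^\top\Sigma x\le b^\top u$ with both $\Sigma$ and $b$ unknown.

By convexity, every $\gamma$-mistake $y$ has $|g(y,u)|\ge\gamma\alpha/2$. Classify with the center of an ellipsoid that contains $w$. Each mistake then separates this center from the ball of radius $\gamma\alpha/2$ around $w$, so the ellipsoid method makes $O(d^2\log(n/(\epsilon\alpha)))$ mistakes. Algorithm 2 thus runs in polynomial time per round and has $O(\omega d^2\log(n/(\epsilon\alpha)))$ poor decisions in expectation.

## 8. Discussion and Conclusion

For convex feasible sets, a loop of classifier, generator, and oracle learns to optimize whenever any method can. Its worst-case cost is $\Theta(\min\{n,\kappa/\epsilon\})$ poor decisions per classification mistake.

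**The role of convexity.** Our theorems do not cover the cardinality and Value-at-Risk constraints of Babier et al. (2018), and no general extension is possible. Take $\mathcal X=\mathbb B\cup[0,2e]$ for an unknown unit vector $e$ with $\ell(e)\ge0.9$. One classification mistake reveals $e$, so $L_\gamma\le1$. For random $e$, however, a learner almost surely never hits the spike, so $M_{0.1}=\infty$.

**Future extensions.** We have not optimized $P$, and we do not know whether (1) holds with a constant in its place. Algorithm 1 has a running time of high degree, so it does not yet match the speed of a neural generator. Theorem 4 uses varying costs, and a characterization for one fixed cost remains open.

## References

Alon N, Hanneke S, Holzman R, Moran S (2021) A theory of PAC learnability of partial concept classes. *FOCS*.

Auer P, Long PM (1999) Structural results about on-line learning models with and without queries. *Machine Learning* 36.

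Babier A, Chan TCY, Diamant A, Mahmood R (2018) Learning to optimize contextually constrained problems for real-time decision-generation. arXiv:1805.09293.

Ben-David S, Pál D, Shalev-Shwartz S (2009) Agnostic online learning. *COLT*.

Bubeck S, Eldan R (2016) Multi-scale exploration of convex functions and bandit convex optimization. *COLT*.

Cosson R, Fusco F, Gupta A, Leonardi S, Paes Leme R, Russo M (2026) Contextual search and bilateral trade with a trace-square-root potential. arXiv:2611.09615.

Foster DJ, Kakade SM, Qian J, Rakhlin A (2021) The statistical complexity of interactive decision making. arXiv:2112.13487.

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization* (Springer).

Hashimoto TB, Yadlowsky S, Duchi JC (2018) Derivative free optimization via repeated classification. arXiv:1804.03761.

Hegedűs T (1995) Generalized teaching dimensions and the query complexity of learning. *COLT*.

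Ivanov G, Naszódi M (2024) Quantitative Steinitz theorem: A polynomial bound. *Bull. London Math. Soc.* 56.

Lattimore T (2020) Improved regret for zeroth-order adversarial bandit convex optimisation. arXiv:2006.00475.

Lee YT, Sidford A, Vempala SS (2018) Efficient convex optimization with membership oracles. *COLT*.

Lenstra HW (1983) Integer programming with a fixed number of variables. *Math. Oper. Res.* 8.

Littlestone N (1988) Learning quickly when irrelevant attributes abound. *Machine Learning* 2.

Liu A, Paes Leme R, Schneider J (2021) Optimal contextual pricing and extensions. *SODA*.

Lobel I, Paes Leme R, Vladu A (2018) Multidimensional binary search for contextual decision-making. *Oper. Res.* 66.

Messana R, Chen R, Lodi A, Ceselli A (2024) Solving 0-1 integer programs with unknown knapsack constraints using membership oracles. arXiv:2405.14090.

Nemirovski A, Yudin D (1983) *Problem Complexity and Method Efficiency in Optimization* (Wiley).

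Sridharan K, Yoo SWW (2024) Online learning with unknown constraints. arXiv:2403.04033.

Vempala SS (2026) A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215.

---

# Electronic Companion

## EC.1. Proof of Theorem 1

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the local inner product and norm. The local norm of a point is its distance from the center of $\mathcal S$. The norm $\|\cdot\|$ and scalar multiples of decisions refer to the original coordinates.

**Lemma EC.1.** *If the convexity check fires, then $O(n)$ further evaluations give two accepted points and one rejected point, one of which is a $\gamma$-mistake for each admissible $\mathcal X$. The uniform distribution on them satisfies Theorem 1.*

*Proof.* By Carathéodory's theorem, write $(1+\gamma)^{2n}x=\sum_{i=0}^n\beta_iy_i$ as a convex combination with $y_i\in\mathcal A$ and $\beta_0>0$. Set

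$$z_k=(1+\gamma)^{-2k}\,\frac{\sum_{i\le k}\beta_iy_i}{\sum_{i\le k}\beta_i}.$$

Then $z_0=y_0$ is accepted and $z_n=x$ is rejected. Choose $k$ with $z_{k-1}$ accepted and $z_k$ rejected. We have $(1+\gamma)^2z_k\in\operatorname{conv}\{0,z_{k-1},y_k\}$. If neither $z_{k-1}$ nor $y_k$ is a mistake, both lie in $(1+\gamma)\mathcal X$. Then $(1+\gamma)z_k\in\mathcal X$, so $z_k$ is a mistake. The right side of (2) therefore exceeds $1$. $\square$

The remaining statements apply as long as the check has not fired.

**Lemma EC.2.** *Each swap can replace one vertex so that the volume of $\mathcal S$ at least doubles. Every pass has $\mathcal S\subseteq\operatorname{conv}\mathcal A\cap\{\ell\ge h\}$ and $\Delta\ge\epsilon\bar h/(4W)$. In a pass that reaches Step 2:*

*(a) If $|x|\le2D$ and $|t-1|\le3n\gamma$, then $tx$ is within local distance $\sigma^2$ of $x$. This applies to $\pi(x)$ and to $(1+\gamma)^{2n}x$.*

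*(b) Every evaluated point with $|x|\le1/2$ is accepted.*

*(c) If $\kappa/\epsilon\le n$, then every $x\in\kappa\mathbb B$ has $|x|\le D/\theta$.*

*(d) If $|x|\le W$, then $\bar h-W\Delta\le\ell(x)\le\bar h+W\Delta/2$.*

*Proof.* The local vertices of $\mathcal S$ are $nf_0,\dots,nf_n$, for unit vectors satisfying $\sum_i\langle z,f_i\rangle^2=\frac{n+1}{n}|z|^2$. The barycentric coordinates of $z$ are $(1+\langle z,f_i\rangle)/(n+1)$. If $|z|\ge D$, some $|\langle z,f_i\rangle|$ is at least $4n$, so that coordinate has absolute value at least $2$. Replacing the corresponding vertex multiplies the volume by this absolute value.

Since $\bar h\ge1$, the points of Step 1 have gain at least $\bar h-2s\bar h=h$. They also lie in $\operatorname{conv}\mathcal A$. Hence swaps preserve the containment, and raises clearly do too. The ratio $\Delta/\bar h$ starts at $1$ and does not fall when $\bar h$ grows. It is halved only when it exceeds $\epsilon/(2W)$. This proves the bound on $\Delta$, and gives $\epsilon/(8W)\le s\le1/2$.

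Suppose Step 1 makes no swap. Comparing the two points $(1-s)\bar x\pm se_i$ shows that the vector $e_i$ has local length at most $D/s$. Comparing their midpoint with $\bar x$ shows that $\bar x$ is within local distance $2D/s$ of the baseline. So each $x$ with $|x|\le2D$ is within local distance

$$3D+2D/s\le4D/s\le32DW/\epsilon$$

of the baseline. Multiplying by $3n\gamma$ gives $\sigma^2$. Since $(1+\gamma)^{2n}\le1+3n\gamma$, this proves (a).

If $|x|\le1/2$, then (a) puts $(1+\gamma)^{2n}x$ in the local unit ball, which lies in $\operatorname{conv}\mathcal A$. Rejecting $x$ would fire the check, which proves (b).

For (c), any $x\in\kappa\mathbb B$ has $|x|\le(4+\sqrt n\kappa)D/s\le32\sqrt n\,DW\kappa/\epsilon\le8D^2W=D/\theta$.

Finally, $\ell$ takes values in $[h,\bar h]$ on the local unit ball. Its local slope is thus at most $\Delta/2$, which gives (d). $\square$

Fix a list $\Xi$ of $O(n^4)$ vectors in $\{\pm1\}^{n-1}$ whose uniform distribution is symmetric and has four-wise independent uniform coordinates. The standard construction evaluates polynomials of degree at most three over a binary field and adds all negatives. For $g\in\mathbb R^{n-1}$, we have $\mathbb E\langle g,\xi\rangle^2=|g|^2$ and $\mathbb E\langle g,\xi\rangle^4\le3|g|^4$. The Paley–Zygmund inequality and symmetry give

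$$\Pr_{\xi\in\Xi}\{\langle g,\xi\rangle\ge|g|/2\}\ge3/32.\tag{EC.1}$$

**Lemma EC.3.** *Let $\rho=1/(9D)$ and let $w$ be a local unit vector. In polynomial time, one can find either an accepted point with gain at least $h$ and local norm $D$, or a local unit vector $a$ with $\langle a,w\rangle\ge\rho$. Such a vector is called a cut and has one of two forms.*

*(i) A floor cut is the outer normal of $\{\ell\ge h\}$ and satisfies $\langle a,z\rangle\le D$ on that set.*

*(ii) A tested cut comes with a rejected point $x$, an accepted point $x'$ with $\|x-x'\|\le\gamma$, and accepted points $x_\xi$ for $\xi\in\Xi$. All have local norm at most $D+1$. Say that a compact convex set $\mathcal K$ agrees with the cut if it omits some point within local distance $\sigma^2$ of $x$, and comes within local distance $\sigma^2$ of more than $29/32$ of the $x_\xi$. Every such $\mathcal K$ satisfies*

$$\langle a,z\rangle\le2D+\theta|z|\qquad\text{for all }z\in\mathcal K.\tag{EC.2}$$

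*Proof.* Consider the point with local coordinates $Dw$. If its gain is below $h$, write $\{\ell\ge h\}=\{\langle a,z\rangle\le b_0\}$ with $|a|=1$. Then $1\le b_0<D\langle a,w\rangle$, which gives (i). Otherwise evaluate the point, and return it if it is accepted.

Suppose it is rejected. Use orthonormal local coordinates $(t,b)\in\mathbb R\times\mathbb R^{n-1}$ with $w=(1,0)$. Let $\lambda=16D$ and $\psi(t,b)=t+\lambda|b|^2$. We maintain a rejected point $x=(t,b)$ with $t\ge0$ and $\psi(x)\le D$, starting from $(D,0)$. Any such point has $|b|\le1/4$, and hence $t>1/4$ by Lemma EC.2(b). Repeat the following two steps.

1. The point $(0,b)$ is accepted. Bisect between it and $x$ until an accepted and a rejected point are within original distance $\gamma$. Call them $x'$ and $x=(t,b)$. This does not increase $\psi$. It takes $O(\log(D\kappa/\gamma))$ evaluations, because the local unit ball lies in $\kappa\mathbb B$.
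2. Evaluate all the points
$$x_\xi=\big(t-2\lambda\sigma\langle b,\xi\rangle-2\lambda\sigma^2n,\;\;b+\sigma\xi\big).$$
Their first coordinates exceed $t-40Dn\sigma>0$, and expanding gives $\psi(x_\xi)\le\psi(x)-\lambda\sigma^2n$. If one is rejected, make it the new $x$. Otherwise stop.

There are at most $D/(\lambda\sigma^2n)$ moves. At the end, set $\tilde a=(1,2\lambda b)$ and $a=\tilde a/|\tilde a|$. Since $|\tilde a|\le9D$, we have $\langle a,w\rangle\ge\rho$.

Now let $\mathcal K$ agree with the cut, and let $x^+$ be the omitted point. Choose a local unit vector $\nu$ with $\langle\nu,z\rangle\le\langle\nu,x^+\rangle$ on $\mathcal K$, and write $\nu=\nu_0\tilde a+(0,g)$. For more than $29/32$ of the $\xi$,

$$\sigma\langle g,\xi\rangle-2\lambda\sigma^2n\nu_0=\langle\nu,x_\xi-x\rangle\le2\sigma^2.$$

By (EC.1), one of these $\xi$ has $\langle g,\xi\rangle\ge|g|/2$. Hence

$$|g|\le4\sigma(1+\lambda n\nu_0).$$

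If $\nu_0\le0$, this forces $|\nu_0|\le1/(\lambda n)$ and $|g|\le4\sigma$. Then $|\nu|\le9/(16n)+4\sigma<1$, a contradiction. So $0<\nu_0\le1$, and $|g|\le65Dn\sigma=\theta/2$. Since $\nu_0|\tilde a|$ differs from $1$ by at most $|g|$, we get $|\nu-a|\le2|g|\le\theta$. Finally, $\langle a,z\rangle\le\langle\nu,z\rangle+\theta|z|\le|x^+|+\theta|z|$ on $\mathcal K$, which gives (EC.2). $\square$

**Lemma EC.4.** *Polynomially many calls to Lemma EC.3 either produce a point to swap in, or produce at most $2n$ cuts such that every $z$ satisfies $\max_a\langle a,z\rangle\ge3D|z|/W$.*

*Proof.* Assume every call returns a cut. Start with placeholders $a_1,\dots,a_n$ equal to $\rho/3$ times a local orthonormal basis. Let $w_1,\dots,w_n$ denote the current dual basis. While some $|w_i|>2/\rho$, replace $a_i$ by the cut for direction $w_i/|w_i|$. This multiplies $|\det(a_1,\dots,a_n)|$ by at least $\rho|w_i|>2$. That determinant never exceeds $1$, so there are at most $n\log_2(3/\rho)$ replacements. At the end $|a_i|\ge1/|w_i|\ge\rho/2$, so no placeholder remains, and

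$$|z|\le\frac2\rho\sum_i|\langle a_i,z\rangle|.\tag{EC.3}$$

Next set $w=-\sum_ia_i$. While $|w|>\rho/4$, take the cut $a'$ for direction $w/|w|$ and replace $w$ by $w-\rho|w|a'$. Each step multiplies $|w|$ by at most $\sqrt{1-\rho^2}\le1-\rho^2/2$. We obtain

$$-\sum_ia_i=\sum_j\alpha_ja'_j+w,\qquad \alpha_j\ge0,\quad\sum_j\alpha_j\le2n/\rho,\quad|w|\le\rho/4.$$

Minimize $\sum_j\alpha_j$ while keeping $\sum_j\alpha_ja_j'$ fixed. A basic optimal solution has at most $n$ nonzero coefficients. Keep these cuts and the $a_i$.

Let $m$ be the maximum of $0$ and the values $\langle a,z\rangle$ over the kept cuts. Then

$$\sum_i|\langle a_i,z\rangle|\le2nm-\sum_i\langle a_i,z\rangle\le\frac{3nm}{\rho}+\frac{\rho|z|}4.$$

With (EC.3), this gives $m\ge\rho^2|z|/(12n)=|z|/(972nD^2)\ge3D|z|/W$. $\square$

All floor cuts are the same vector, so at least one kept cut is a tested cut. Suppose $\mathcal K$ agrees with all the kept tested cuts. Any $z\in\mathcal K$ with $\ell(z)\ge h$ then has $3D|z|/W\le2D+\theta|z|$. Since $\theta\le D/W$, this gives $|z|\le W$. By Lemma EC.2(d),

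$$\max_{\mathcal K}\ell\le\bar h+W\Delta/2.\tag{EC.4}$$

**Proof of Theorem 1.**

*Termination.* Suppose the floor has been raised $J$ times, in passes with values $h_j,\Delta_j$. Let $\mathcal K=\operatorname{conv}\mathcal A$ at the last of these raises. The convexity check has not fired, so $\mathcal K$ omits $(1+\gamma)^{2n}x$ for every rejected $x$. By Lemma EC.2(a), $\mathcal K$ agrees with every tested cut so far.

Put $r_j=\max_{\mathcal K}\ell-h_j$. Then (EC.4) gives $r_j\le W\Delta_j$, so

$$r_{j+1}=r_j-\Delta_j/2\le\Big(1-\frac1{2W}\Big)r_j.$$

Since $r_1\le\kappa$ and $r_J\ge\Delta_J>\epsilon/(2W)$, we have $J\le1+2W\ln(2W\kappa/\epsilon)$. The volume of $\mathcal S$ starts at $1/n!$, never exceeds $(2\kappa)^n$, and falls by a factor $2^n$ at each raise. So there are at most $nJ+n\log_2(2\kappa n)$ swaps. This proves the running time.

*The distribution.* By Lemma EC.1, we may assume that the algorithm stops in Step 3. The *test* of a tested cut puts mass $1/13$ on each of $x$ and $x'$, and spreads $11/13$ uniformly over the $x_\xi$. We let $Q$ be a mixture of the tests of the kept cuts, with weights $\mu_j$ chosen below. It has $O(n^5)$ support points, and $Q\{B=1\}=12/13$.

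An admissible $\mathcal X$ *passes* a test if the $\gamma$-mistakes have mass below $1/13$ under that test. In that case neither $x$ nor $x'$ is a mistake, and the fraction of mistakes among the $x_\xi$ is below $1/11<3/32$. By Lemma EC.2(a), $\mathcal X$ then agrees with the cut.

Let $f$ be the total weight of the tests that $\mathcal X$ fails. We choose the weights, independently of $\mathcal X$, so that

$$f\le\frac1{4\omega}\quad\Longrightarrow\quad v\le(1+\epsilon/4)^2\,\bar h.\tag{EC.5}$$

*Case $n\le\kappa/\epsilon$.* Use equal weights. Each is at least $1/(2n)$, so $f\le1/(4n)$ means that all tests are passed. Then (EC.4) and the stopping rule give $v\le(1+\epsilon/4)\bar h$.

*Case $\kappa/\epsilon<n$.* By (EC.2) and Lemma EC.2(c), passing test $j$ implies that $\mathcal X$ lies in the halfspace $\mathcal G_j=\{z:\langle a_j,z\rangle\le3D\}$. If some $\mathcal G_j$ does not contain $\mathbb B$, give it all the weight. Every admissible set then has $f=1$, so (EC.5) holds vacuously.

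Otherwise, write $\mathcal G_j=\{x:g_j^\top x\le1\}$ in original coordinates, with $\|g_j\|\le1$. By Lemma EC.4, every point of $\bigcap_j\mathcal G_j$ with gain at least $h$ has local norm at most $W$. Hence the maximum $\hat v$ of $\ell$ over $\bigcap_j\mathcal G_j$ satisfies $1\le\hat v\le(1+\epsilon/4)\bar h$. Linear programming duality gives a probability vector $\mu$ with $-c=\hat v\sum_j\mu_jg_j$, and we use these weights. For $x\in\mathcal X$, we have $g_j^\top x\le1$ if test $j$ is passed and $g_j^\top x\le\kappa$ otherwise. So $v\le\hat v(1+\kappa f)$, which proves (EC.5).

*Conclusion.* If $f>1/(4\omega)$, the mistakes have $Q$-mass at least $f/13>1/(52\omega)$, and (2) is immediate.

Otherwise, consider a point $y$ of a passed test that is not a mistake. The segment $[y,\pi(y)]$ has local norm at most $2D$. By Lemma EC.2(d) and (EC.5), its gain is everywhere at least

$$(1-\epsilon/2)\bar h\ge(1-\epsilon)(1+\epsilon/4)^2\bar h\ge(1-\epsilon)v.$$

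If $y$ is accepted, the segment lies in $(1+\gamma)\mathcal X$. If $y$ is the rejected point $x$, then $x'\in(1+\gamma)\mathcal X$ and $x-x'\in\gamma\mathbb B\subseteq\gamma\mathcal X$. The segment then lies in $(1+\gamma)(1+2\gamma)\mathcal X\subseteq(1+\epsilon)\mathcal X$. In both cases $y$ is sound.

So in a passed test, only mistakes are unsound. In a failed test, the mistakes have mass at least $1/13$. Averaging over tests gives $Q\{\text{not sound}\}\le13\,Q\{\text{mistake}\}$, which implies (2). $\square$

## EC.2. Proofs of the remaining results

**Proof of Theorem 2.** Condition on the past and on $(u_t,c_t)$. By (2), the probability that $x_t$ is not $\epsilon$-optimal is at most $52\omega$ times the probability that a mistake is reported. Sum over $t$. At most $L$ mistakes are ever reported. $\square$

**Proof of Theorem 3.** Let $\tau=1+\gamma/4$, so $\tau^3\le1+\gamma$. Let $B^*\in\mathcal B$ have no $(\gamma/4)$-mistake. Keep weights on $\mathcal B$ that sum to $1$ and start uniform.

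In each round, apply Theorem 1 to the weighted majority $B$ and draw $y\sim Q$. Put $r=1/\tau$ if $B(y)=1$ and $r=\tau$ otherwise. Output $ry$, which lies on $[y,\pi(y)]$.

Call $B'\in\mathcal B$ a *supporter* if $B'(y)=B(y)$. Call it a *challenger* if both $B'(y)$ and $B'(r^2y)$ differ from $B(y)$. Definition 2 and the convexity of $\mathcal X(u)\ni0$ give three facts:

- If $B^*$ is a supporter, the true label of $ry$ is $B(y)$.
- If $B^*$ is a challenger, the true label of $ry$ differs from $B(y)$.
- If $y$ is a $\gamma$-mistake of $B$, then the true labels of $ry$ and $r^3y$ differ from $B(y)$, so $B^*$ is a challenger.

Let supporters and challengers have total weights $m\ge1/2$ and $q\le m$. Let $Z=1$ if the observed label differs from $B(y)$, and $Z=-1$ otherwise. With $\beta=1/2-\eta$, multiply challengers' weights by $1+\beta Z$ and supporters' weights by $1-\beta(q/m)Z$. The total remains $1$.

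The weight of $B^*$ is either unchanged or multiplied by $1\pm\beta'$, where $0\le\beta'\le\beta$ and the plus sign has probability at least $1-\eta$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, its logarithm gains at least $2\beta\beta'-\beta'^2\ge0$ in expectation, given $y$ and the past. When $y$ is a $\gamma$-mistake, $\beta'=\beta$ and the expected gain is at least $\beta^2$.

This logarithm starts at $-\ln|\mathcal B|$ and never exceeds $0$. So the expected number of $\gamma$-mistakes drawn is at most $\ln|\mathcal B|/\beta^2$. Now apply (2). $\square$

**Proof of Theorem 4.** Let $\mathcal H^\circ$ be the class of polar maps $\mathcal X^\circ(u)=\{a:a^\top x\le1\ \forall x\in\mathcal X(u)\}$. The sets $\kappa\mathcal X^\circ(u)$ are admissible, and our definitions are invariant under scaling, so Theorem 1 applies to them.

*Step 1: $M_\epsilon(\mathcal H)\ge L_{2\epsilon}(\mathcal H^\circ)/20$.* Take a tree of depth $L$ shattered by $\mathcal H^\circ$ at margin $2\epsilon$. At a node $(a,u)$, the value $\max_{\mathcal X(u)}a^\top x$ is at most $1/(1+2\epsilon)$ after a right turn, and exceeds $1+2\epsilon$ after a left turn. For the cost $-a/\|a\|$, an $\epsilon$-optimal $x$ therefore has $a^\top x\le1$ in the first case and $a^\top x>1$ in the second. Each decision thus guesses the turn, and a wrong guess is not $\epsilon$-optimal.

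Choose a uniformly random path and a map $\mathcal X$ realizing it. Select each depth independently with probability $1/2$, and present the selected nodes in order. For every depth $j$, let $E_j$ indicate that the learner would guess wrongly if that node were presented next. This is independent of whether $j$ is selected. So the expected number of poor decisions is at least $Lp/2$, where $p=\frac1L\sum_j\mathbb EE_j$.

Given the selected depths and the learner's random seed, the path can be decoded one turn at a time from the observed labels and the $E_j$. The path has entropy $L$ bits, and there are $L/2$ labels on average. Writing $h_2$ for the binary entropy, subadditivity and concavity give $L\le L/2+Lh_2(p)$. Since $h_2(0.1)<1/2$, we get $p>0.1$.

*Step 2: $L_{4P\epsilon}(\mathcal H)\le O(\log n)L^\circ$, where $L^\circ=L_{2\epsilon}(\mathcal H^\circ)$.* Put $\epsilon'=2P\epsilon\le1/2$. We build a classification learner for $\mathcal H$ from weighted copies of an optimal learner for $\mathcal H^\circ$, starting with one copy of weight $1$.

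To vote on $(x,u)$ with $x\ne0$, a copy applies Theorem 1 to its classifier, with cost $-x/\|x\|$ and accuracy $\epsilon'$. The margin is $\epsilon'/P=2\epsilon$. The copy takes the probe $\hat a$ of an accepted support point and votes "feasible" exactly when $\hat a^\top x\le1$. We publish the weighted majority.

Suppose no support point is a mistake for $\mathcal X^\circ(u)$. By (2) all are sound, so

$$(1-\epsilon')G\le\hat a^\top x\le G,\qquad G=\max_{a\in\mathcal X^\circ(u)}a^\top x=\min\{t:x\in t\mathcal X(u)\}.$$

The vote is then correct if $x\in\mathcal X(u)$ or $x\notin(1+2\epsilon')\mathcal X(u)$. Hence, when we receive a $2\epsilon'$-mistake, every copy that voted wrongly has a mistake among its at most $N=O(n^5)$ support points.

Replace each such copy by one child per support point. Each child is told that its point is a mistake and receives $1/(2N)$ of the parent's weight. Copies with inconsistent histories may behave arbitrarily. The total weight is multiplied by at most $3/4$. Some copy has been told only true mistakes, and its weight is at least $(2N)^{-L^\circ}$. We therefore receive at most $L^\circ\ln(2N)/\ln(4/3)$ mistakes. $\square$

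**Proof of Proposition 1.**

*Part 1.* Let $k=\min\{n-1,\lfloor\kappa/(15\epsilon)\rfloor\}$, so $\omega/30\le k\le\omega$. Use coordinates $x_0,\dots,x_{n-1}$ and the gain $\ell(x)=x_0$. Define

$$\mathcal K_0=\Big\{x\in\kappa\mathbb B\;\Big|\;x_0-\frac1{\sqrt k}\sum_{j=1}^kx_j\le2,\quad x_0+x_j\le2\ \ (1\le j\le k)\Big\}.$$

For $1\le i\le k$, obtain $\mathcal K_i$ by dropping the constraint $x_0+x_i\le2$. These $k+1$ sets are admissible, and any two intersect in $\mathcal K_0$. The optimal gain on $\mathcal K_0$ is $2$.

Put $s=5\epsilon$. Consider the point with $x_0=2+s$, $x_i=2ks$, $x_j=-s$ for the other $j\in\{1,\dots,k\}$, and zeros elsewhere. Its squared norm is at most $6.25+5\kappa^2/9\le\kappa^2$, and it lies in $\mathcal K_i$. Since $(1-\epsilon)(2+s)>2(1+\epsilon)$, we have two facts:

(A) A decision is $\epsilon$-optimal for at most one of $\mathcal K_0,\dots,\mathcal K_k$.

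(B) A decision has the same label under $\mathcal K_i$ as under $\mathcal K_0$, except for at most one $i$.

Take $L$ contexts and allow each any of these sets. A classification learner can predict $\mathcal K_0$ until a mistake reveals the index, so $L_\gamma\le L$.

Now choose the indices independently and uniformly, and present each context $k$ times. Fix the learner's seed and the other indices. By (B), at most $j-1$ indices give a history that differs from that of $\mathcal K_0$ before the $j$-th presentation. By (A), the decision is $\epsilon$-optimal for at most one of the rest. Each context thus contributes at least $\sum_{j=1}^k(1-\frac j{k+1})=k/2$ poor decisions in expectation.

*Part 2.* Let $\mathcal C_i=\{x:\|x\|_1+\max(x_i,0)\le1\}$ for $1\le i\le n$. This is the cross-polytope with one vertex pulled in, and it becomes admissible after scaling. For any cost, output an optimal vertex of the cross-polytope. If it is accepted it is optimal, and if it is rejected it reveals $i$. So there is at most one poor decision.

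For a nonempty index set $I$, let $x=\mathbf 1_I/((1+\gamma)|I|)$. If $i\notin I$, then $(1+\gamma)x\in\mathcal C_i$. If $i\in I$, then $x\notin(1+\gamma)\mathcal C_i$, because $1+1/n>(1+\gamma)^2$. Binary search on $i$ gives a shattered tree of depth $\lfloor\log_2n\rfloor$. Taking $L$ independent contexts proves the claim. $\square$

**Proof of Theorem 5.** The probe of an accepted sound point is feasible and has gain at least $(1-\epsilon)v$. Accepted points have mass at least $1/2$. By (2), the risk of $F_{B_t}$ is at most $104\omega$ times the conditional probability that round $t$ reports a mistake. Averaging over $t$ gives the upper bound.

For the lower bound, use the sets $\mathcal K_i$ above. Let $m=\lceil8T/(kL)\rceil$, so $8\le m\le9T/(kL)$. Take the uniform distribution on $L$ blocks of $m$ contexts. In each block, one context has a set $\mathcal K_i$ with $i\ge1$, and the others have $\mathcal K_0$. One mistake identifies a block's assignment, so $L_\gamma\le L$. Choose among the $mk$ assignments uniformly and independently for each block.

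Call a block *open* if it receives at most $mk/4$ queries and all their labels match $\mathcal K_0$. At most $L/2$ blocks receive more queries than that. By (B), the first $\lfloor mk/4\rfloor$ queries to a block find a different label with probability at most $1/4$. So at least $L/4$ blocks are open in expectation.

Given the transcript, the assignment of an open block is uniform over at least $3mk/4\ge6$ possibilities. By (A), for each fixed seed, the generator is correct throughout the block for at most one of them. It therefore fails on at least $L/5$ of the $mL$ contexts in expectation. Its expected risk is at least $1/(5m)\ge kL/(45T)\ge\omega L/(1350T)$. $\square$
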